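# A Short Weak Convergence Analysis of the Robust Goodness of Fit Test

Claude

*Autonomous unpublished manuscript*

**Abstract**

Thresholds for the robust version of Hoeffding's test can be chosen from a theorem of Unnikrishnan and Huang, which gives a chi-square limit for the divergence from an empirical distribution to a moment class. We prove this theorem using the central limit theorem, the inequality $\log x\le x-1$, and one expansion of $\log(1+x)$. The idea is to multiply all distributions in the class by the same explicit function, so that one of them comes within order $1/n$ of the empirical distribution. No optimizer has to be found or estimated, and null distributions without full support need no separate treatment. We also give a direct proof of the companion theorem on homogeneity tests.

## I. INTRODUCTION

In many goodness of fit problems the null distribution is known only through a few of its moments. Hoeffding's test [2] then has a robust version, studied by Pandit and Meyn [3], which thresholds the smallest divergence from the empirical distribution to a law with these moments. The test is optimal in error exponent, but setting its threshold requires the distribution of the statistic. Unnikrishnan and Huang [1, Theorem II.3] showed that this distribution is asymptotically chi-square under every null law. The purpose of this paper is to give a simpler proof of their theorem.

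The difficulty is that the statistic is the value of an optimization problem. The proof in [1] passes to the dual problem, shows that the dual optimizer exists and is unique, and differentiates it by the implicit function theorem. It then applies a second-order delta method and a lemma on Gaussian quadratic forms. A second route, noted in [1], uses the theory of mismatched divergence [4].

When the null law has full support, the result is also an instance of Wilks' theorem [5] and of Owen's empirical likelihood theorem [6]. The standard proof of the latter shows that a Lagrange multiplier exists, bounds it, and expands it. The variant in [7] compares the maximum of the dual objective with that of a quadratic. Without full support a further argument is needed, because the minimization admits distributions that charge unobserved letters (see [8]).

The closest earlier arguments use explicit perturbations. Least-squares corrections of the empirical distribution go back at least to Neyman [9], and direct analyses of reweighted samples appear in [10], [11]. For a single one-sided mean constraint, Ram and Ramdas [12] bound the statistic above by an affine tilt of the empirical distribution, and below by an empirical average of the form $\log(1+f)$. They expand the two bounds separately and match them in terms of the sample variance. That lower bound is the easy half of the duality used in [1], and it also underlies Mykland's dual likelihood [13].

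We use both of these known ideas, the linear correction and the logarithmic lower bound. The simplification is to build them from one function $f$, defined by an orthonormal basis for the true law. The gap between the two bounds is then itself a divergence, between two distributions whose difference is a product of two small terms. It is therefore negligible, and only the lower bound has to be expanded. The leading term is already a sum of squares of standardized sample means, so no sample covariance, matrix inverse or Hessian appears. The argument uses the finiteness of the alphabet, which is assumed in [1] but not in the empirical likelihood literature.

Section II states the theorem, explains the method, and treats the other theorem of [1], which concerns homogeneity tests. Section III concludes. The appendix contains the complete proof of the main theorem.

**Notation:** The alphabet $\mathsf Z$ is finite, $\mathcal P(\mathsf Z)$ is the set of distributions on it, and $\mathsf Z_\pi$ is the support of $\pi$. We write $\pi(f)=\sum_z\pi(z)f(z)$, and $f\pi$ for the signed measure with masses $f(z)\pi(z)$. The space $L^2(\pi)$ consists of the functions on $\mathsf Z_\pi$, with inner product $\pi(fg)$. The empirical distribution of $Z_1,\dots,Z_n$ is $\Gamma_n$. The divergence is
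$$D(\mu\|\nu)=\sum_{z\in\mathsf Z_\mu}\mu(z)\log\frac{\mu(z)}{\nu(z)},$$
with natural logarithms, and it is infinite unless $\mathsf Z_\mu\subseteq\mathsf Z_\nu$. The CDF of $\chi^2_k$ is $F_k$, and $\chi^2_0$ is the constant zero. We write $X_n=O_P(a_n)$ if $X_n/a_n$ is bounded in probability, using the maximum norm for functions and measures on $\mathsf Z$. A term that tends to zero in probability is written $o_P(1)$.

## II. WEAK CONVERGENCE RESULTS

We use two elementary properties of the divergence. Both are standard, and they are verified in Appendix A.

**Lemma II.1.** *Let $\mu,\nu\in\mathcal P(\mathsf Z)$. If $f>-1$ on $\mathsf Z$ and $\nu(f)=0$, then $(1+f)\nu\in\mathcal P(\mathsf Z)$ and*
$$D(\mu\|\nu)=\mu\big(\log(1+f)\big)+D\big(\mu\,\|\,(1+f)\nu\big).\tag{1}$$
*If $\mathsf Z_\mu\subseteq\mathsf Z_\nu$, then*
$$0\le D(\mu\|\nu)\le\sum_{z\in\mathsf Z_\nu}\frac{(\mu(z)-\nu(z))^2}{\nu(z)}.\tag{2}$$

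### A. Robust goodness of fit tests

Fix real functions $\psi_1,\dots,\psi_d$ on $\mathsf Z$. Under the null hypothesis the observations are i.i.d., with an unknown law in the moment class
$$\mathbb P:=\{\nu\in\mathcal P(\mathsf Z):\nu(\psi_i)=0,\ 1\le i\le d\}.$$
The robust test rejects for large values of
$$D^{\mathrm{ROB}}(\Gamma_n\|\mathbb P):=\inf_{\nu\in\mathbb P}D(\Gamma_n\|\nu).$$
For $\pi\in\mathbb P$, let $d_\pi+1$ be the dimension of the span of $1,\psi_1,\dots,\psi_d$ restricted to $\mathsf Z_\pi$. The assumptions of [1] are the following.

(A1) Some $\pi^0\in\mathbb P$ has $d_{\pi^0}=d$.

(A2) The origin is interior to $\{(\mu(\psi_1),\dots,\mu(\psi_d)):\mu\in\mathcal P(\mathsf Z)\}$.

The main theorem is [1, Theorem II.3]. Our proof uses (A1) only for the second conclusion and does not use (A2).

**Theorem II.2.** *For every $\pi\in\mathbb P$, if the observations are i.i.d. with law $\pi$, then*
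$$2nD^{\mathrm{ROB}}(\Gamma_n\|\mathbb P)\xrightarrow{d.}\chi^2_{d_\pi}.\tag{3}$$
*If (A1) holds, then for every real $\eta$,*
$$\sup_{\pi\in\mathbb P}\ \lim_{n\to\infty}\mathsf P_\pi\{2nD^{\mathrm{ROB}}(\Gamma_n\|\mathbb P)>\eta\}=1-F_d(\eta).\tag{4}$$

Under (A1) we have $d_\pi=d$ whenever $\pi$ has full support. In general the degrees of freedom must be read as $d_\pi$, the number defined for this purpose in [1]. For example, take $\mathsf Z=\{-1,0,1\}$, $d=1$ and $\psi_1(z)=z$. Both assumptions hold, yet the statistic is identically zero under the point mass at $0$.

The proof, given in Appendix B, rests on the following observation. If $f$ is a small linear combination of the $\psi_i$, then (1) holds with $\mu=\Gamma_n$ for every $\nu\in\mathbb P$, and its first term does not depend on $\nu$. We choose $f$ so that $\nu=\Gamma_n-f\pi$ lies in $\mathbb P$. For this $\nu$,
$$(1+f)\nu-\Gamma_n=f\,(\nu-\pi),$$
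and both factors on the right have order $n^{-1/2}$. By (2), the infimum of the last term of (1) is $O_P(n^{-2})$. The statistic thus reduces to the explicit average $\Gamma_n(\log(1+f))$.

### B. Homogeneity testing

The other theorem of [1] also has a direct proof, by the classical comparison with Pearson's statistic. It is independent of Theorem II.2.

Let $\Gamma^x$ and $\Gamma^y$ be the empirical distributions of two independent strings of lengths $\lambda n$ and $n$, where $\lambda>0$ is fixed. Put $M_\alpha=\alpha\Gamma^x+(1-\alpha)\Gamma^y$ and $c=\lambda/(1+\lambda)$. Let $\alpha_n\in[0,1]$ satisfy $D(\Gamma^x\|M_{\alpha_n})=D(\Gamma^y\|M_{\alpha_n})$. The three statistics of [1, Theorem II.6] are
$$A_n=D(\Gamma^x\|M_{\alpha_n}),\qquad B_n=\lambda D(\Gamma^x\|M_c)+D(\Gamma^y\|M_c),\qquad C_n=\sum_z\frac{(\Gamma^x(z)-\Gamma^y(z))^2}{M_{1/2}(z)},$$
with the convention $0/0=0$.

**Theorem II.3.** *If both strings are i.i.d. with a common law $\mu$ of full support, then each of $8cnA_n$, $2nB_n$ and $cnC_n$ converges weakly to $\chi^2_{|\mathsf Z|-1}$.*

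*Proof:* Let $1,e_1,\dots,e_{|\mathsf Z|-1}$ be an orthonormal basis of $L^2(\mu)$. Parseval's identity gives
$$s_n:=\sum_z\frac{(\Gamma^x(z)-\Gamma^y(z))^2}{\mu(z)}=\sum_j\big(\Gamma^x(e_j)-\Gamma^y(e_j)\big)^2.$$
The differences on the right are centered and uncorrelated, with variance $1/(cn)$. By the central limit theorem, $cns_n\xrightarrow{d.}\chi^2_{|\mathsf Z|-1}$.

With probability tending to one, $\Gamma^x$ and $\Gamma^y$ have full support, and then $\alpha_n$ exists by the intermediate value theorem. For distributions $a,b$ of full support, Taylor's theorem for $t\log t$ gives $2D(a\|b)=\sum_z(a(z)-b(z))^2/\xi(z)$, with $\xi(z)$ between $a(z)$ and $b(z)$. Since $\Gamma^x$ and $\Gamma^y$ tend to $\mu$, we have, uniformly in $\alpha\in[0,1]$,
$$2D(\Gamma^x\|M_\alpha)=(1-\alpha)^2s_n(1+o_P(1)),\qquad 2D(\Gamma^y\|M_\alpha)=\alpha^2s_n(1+o_P(1)).$$
Adding the square roots at $\alpha=\alpha_n$ gives $8A_n=s_n(1+o_P(1))$. Taking $\alpha=c$ gives $2B_n=cs_n(1+o_P(1))$, because $\lambda(1-c)^2+c^2=c$. Finally, $C_n=s_n(1+o_P(1))$ because $M_{1/2}$ tends to $\mu$. ∎

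## III. CONCLUSION

The chi-square limit of the robust divergence can be obtained without analyzing the optimization that defines it. One change of measure, applied to the whole moment class, evaluates the statistic up to an error $O_P(n^{-2})$ under any null law. What remains is the central limit theorem for $d_\pi$ orthonormal functions.

## APPENDIX

### A. Proof of Lemma II.1

The measure $(1+f)\nu$ is nonnegative, has mass $1+\nu(f)=1$, and has the same support as $\nu$. If this support does not contain $\mathsf Z_\mu$, both sides of (1) are infinite. Otherwise (1) is the $\mu$-average of
$$\log\frac\mu\nu=\log(1+f)+\log\frac{\mu}{(1+f)\nu}.$$
For (2), average $1-\nu/\mu\le\log(\mu/\nu)\le\mu/\nu-1$ over $\mathsf Z_\mu$ with weights $\mu$. The left side gives $1-\nu(\mathsf Z_\mu)\ge0$. The right side gives $\sum_{\mathsf Z_\nu}\mu^2/\nu-1=\sum_{\mathsf Z_\nu}(\mu-\nu)^2/\nu$. ∎

### B. Proof of Theorem II.2

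Fix $\pi\in\mathbb P$ and put $k=d_\pi$. The $\psi_i$ are orthogonal to $1$ in $L^2(\pi)$, so they span a subspace of dimension $k$. Choose linear combinations $e_1,\dots,e_k$ of the $\psi_i$ that form an orthonormal basis of this subspace. They are defined on all of $\mathsf Z$, and $\nu(e_j)=0$ for every $\nu\in\mathbb P$. Set
$$f_n=\sum_{j=1}^k\Gamma_n(e_j)\,e_j,\qquad \nu_n=\Gamma_n-f_n\pi,\qquad q_n=\sum_{j=1}^k\Gamma_n(e_j)^2=\Gamma_n(f_n)=\pi(f_n^2).$$
By the central limit theorem, $nq_n\xrightarrow{d.}\chi^2_k$, and $f_n$, $\Gamma_n-\pi$ and $\nu_n-\pi$ are all $O_P(n^{-1/2})$. Almost surely, $\Gamma_n$ and $\nu_n$ vanish outside $\mathsf Z_\pi$. Hence, with probability tending to one, $|f_n|\le\frac12$ and $\nu_n\ge\frac12\pi$ on $\mathsf Z$. We work on this event.

The measure $\nu_n$ is nonnegative and has mass $1-\pi(f_n)=1$. It satisfies $\nu_n(e_j)=\Gamma_n(e_j)-\pi(f_ne_j)=0$, and on $\mathsf Z_\pi$ each $\psi_i$ is a linear combination of the $e_j$. Thus $\nu_n\in\mathbb P$. Moreover,
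$$(1+f_n)\nu_n-\Gamma_n=f_n(\nu_n-\pi),\qquad (1+f_n)\nu_n\ge\tfrac14\pi .$$

Apply (1) with $\mu=\Gamma_n$ and $f=f_n$, and take the infimum over $\nu\in\mathbb P$. The last term of (1) is nonnegative for every $\nu$, and (2) bounds it at $\nu=\nu_n$. Therefore
$$0\le D^{\mathrm{ROB}}(\Gamma_n\|\mathbb P)-\Gamma_n\big(\log(1+f_n)\big)\le4\sum_{z\in\mathsf Z_\pi}\frac{f_n(z)^2(\nu_n(z)-\pi(z))^2}{\pi(z)}=O_P(n^{-2}).$$
Since $|\log(1+x)-x+\frac12x^2|\le|x|^3$ for $|x|\le\frac12$, and $(\Gamma_n-\pi)(f_n^2)=O_P(n^{-3/2})$, we have
$$\Gamma_n\big(\log(1+f_n)\big)=\Gamma_n(f_n)-\tfrac12\pi(f_n^2)+O_P(n^{-3/2})=\tfrac12q_n+O_P(n^{-3/2}).$$
Hence $2nD^{\mathrm{ROB}}(\Gamma_n\|\mathbb P)=nq_n+O_P(n^{-1/2})$, which proves (3).

If $k\ge1$, then $F_k$ is continuous, so the limit in (4) is $1-F_k(\eta)$ for every $\eta$. The same holds if $k=0$, because then $\Gamma_n=\nu_n\in\mathbb P$ and the statistic is zero almost surely. Adding independent squared Gaussians shows that $1-F_k(\eta)\le1-F_d(\eta)$, and (A1) gives equality at $\pi^0$. This proves (4). ∎
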